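\documentclass[12pt]{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\IB}{IB}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\sc \Large An Elementary Proof of Root-$n$ Consistency for Quantile L-Estimators Under Ranked Set Sampling}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ranked set sampling (RSS) and weighted averaging of order statistics are two ways to estimate a quantile more precisely from few measurements. Jafari Jozani, Zamanzade and Modarres recently combined them. Their main theorem states that the pooled Stigler-type and Harrell--Davis estimators are root-$n$ consistent and that the pooled empirical quantile is asymptotically normal. We give a short, self-contained proof of the whole theorem under the same assumptions. The rate follows from one Chebyshev bound, averaged over the weights. The proof needs no expansion of the quantile function, no control of the empirical quantile process and no delta method. It also covers imperfect ranking and the final combined estimator, and the only smoothness it requires is a positive derivative of the distribution function at the target quantile.
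\end{abstract}
\noindent{\bf Keywords:} Chebyshev's inequality; Harrell--Davis estimator; L-statistics; ranked set sampling; root-$n$ consistency.

\section{Introduction}
\label{sec1}

Many decisions in environmental monitoring, medicine and reliability depend on a population quantile, such as a high contaminant level or the end of a clinical reference range. The measurements are often expensive, although small groups of units can be put in order at little cost. Ranked set sampling (RSS), due to \citet{mcintyre}, uses this ordering to choose the units that are measured; \citet{cbs} give a general account.

Under simple random sampling, a familiar alternative to the sample quantile is an L-estimator, that is, a weighted sum of order statistics \citep{stigler,hd}. Large-sample results for weights that concentrate at one probability level were obtained by \citet{ysd}, \citet{falk} and \citet{sm}, all for identically distributed observations. Under RSS, \citet{chen00,chen01} developed the asymptotic theory of the empirical quantile, including its normal limit.

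\citet{jzm} joined these two lines of work by constructing Stigler-type (LF) and Harrell--Davis (HD) estimators from the pooled RSS sample. Their Theorem~1 gives consistency and the rate $n^{-1/2}$ for both estimators, together with the limit law of the pooled empirical quantile. Their proof, the only one we know of, represents each estimator as an integral of the empirical quantile function against a normalized measure. It then uses the first two moments of that measure, a second-order Taylor expansion of the population quantile function, the local oscillation and uniform consistency of the empirical quantile function, and the quantile delta method. Some of these steps are only outlined. The moment estimates are stated without derivation, the oscillation argument is taken only as far as $o_p(1)$, and the contribution of the extreme order statistics is not bounded.

In this paper we show that most of this apparatus can be avoided. We compare each order statistic directly with the population quantile. By Chebyshev's inequality, the order statistics farther than a small distance $t$ from the quantile carry expected weight $O(1/(nt^2))$. Integrating this bound in $t$ accounts for the nearby order statistics. The same bound leaves weight $O_p(n^{-1})$ for the distant ones, whose size is $O_p(n^{1/2})$. Both groups therefore contribute $O_p(n^{-1/2})$. Only two crude estimates on the weights are needed, and we prove both.

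The individual tools are classical. Inverting the empirical distribution function to obtain tail bounds and normal limits for a sample quantile is a textbook method \citep[Section~2.3]{serfling}, and our proof of the normal limit is that argument applied to RSS. For a single order statistic of non-identically distributed observations, \citet{lt} combine the inversion with Chebyshev's inequality, and \citet{xia} combines it with Hoeffding's. Controlling distant order statistics through the sample extremes and a moment condition is an idea used by \citet{gpsb} for the bootstrap variance of the median. Our contribution is to combine these devices into a short and complete proof of the RSS theorem.

Section~\ref{sec2} records the facts about RSS that we use. Section~\ref{sec3} defines the estimators, proves the theorem and treats imperfect ranking. Section~\ref{sec4} discusses the scope of the argument.

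\section{Ranked Set Sampling}
\label{sec2}

Let $Y$ have CDF $F$, and let $\zeta_p=\inf\{y:F(y)\ge p\}$. Write $\mathcal J_{a,b}$ and $\IB_{a,b}$ for the density and the CDF of the Beta$(a,b)$ distribution, which has mean $\mu=a/(a+b)$ and variance $\mu(1-\mu)/(a+b+1)$.

A ranked set sample with set size $k$ and $m$ cycles consists of $n=mk$ independent observations, $m$ from each of $k$ rank strata. When the ranking is perfect, stratum $s$ has CDF
\[
F_{(s)}(y)=g_s(F(y)),\qquad
g_s(u)=\IB_{s,k-s+1}(u)=\Pr\{\operatorname{Binomial}(k,u)\ge s\}.
\]
Summing the binomial tail probabilities gives $\sum_{s=1}^k g_s(u)=ku$, so that
\begin{equation}\label{eq:mix}
\frac1k\sum_{s=1}^k F_{(s)}(y)=F(y).
\end{equation}
The empirical CDF $\widehat F_n$ of the pooled sample therefore satisfies
\begin{equation}\label{eq:var}
\E[\widehat F_n(y)]=F(y),\qquad
n\Var\{\widehat F_n(y)\}=\frac1k\sum_{s=1}^k F_{(s)}(y)\{1-F_{(s)}(y)\}\le\frac14 .
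\end{equation}
The pooled empirical quantile function $Q_n(u)=\inf\{y:\widehat F_n(y)\ge u\}$ obeys
\begin{equation}\label{eq:inv}
Q_n(u)\le y\iff \widehat F_n(y)\ge u,\qquad 0<u\le1.
\end{equation}
Throughout we write $u_i=i/n$. The $i$th pooled order statistic is $Y^*_{(i)}=Q_n(u_i)$.

\section{RSS-Based L-Estimators of Quantiles}
\label{sec3}

\subsection{The pooled-scale estimators}

We recall the construction of \citet{jzm}. For $r\in\{1,\ldots,k\}$, put
\[
p_r=g_r(p),\qquad a_r=(m+1)p_r,\qquad b_r=(m+1)(1-p_r),\qquad j_r=\lfloor a_r\rfloor,
\]
where $j_r$ is truncated to $\{1,\ldots,m\}$. The truncation has no effect for large $m$. The component estimators are
\[
\widehat\zeta^*_{z,p_r}=\sum_{i=1}^n w^{z}_i\,Y^*_{(i)},\qquad z\in\{LF,HD\},
\]
with the nonnegative weights
\begin{align*}
w^{LF}_i&=\frac1n\,\mathcal J_{j_r,\,m-j_r+1}\bigl(g_r(u_i)\bigr)\,g_r'(u_i),\\
w^{HD}_i&=\IB_{a_r,b_r}\bigl(g_r(u_i)\bigr)-\IB_{a_r,b_r}\bigl(g_r(u_{i-1})\bigr).
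\end{align*}
The combined estimator $\widehat\zeta_{z,RSS}$ sorts the $k$ components and takes a convex combination of two adjacent values.

\subsection{Asymptotic properties}

The assumptions and the theorem below are those of \citet[Theorem~1]{jzm}.

\begin{itemize}
\item[(A1)] Near $\zeta_p$, the CDF $F$ is continuous and strictly increasing and has a positive, continuously differentiable density $f$.
\item[(A2)] $0<p<1$.
\item[(A3)] $m\to\infty$ with $k$ held fixed.
\item[(A4)] $Y$ has a finite second moment.
\end{itemize}

\begin{theorem}\label{thm:main}
Under perfect ranking and (A1)--(A4), for every $r\in\{1,\ldots,k\}$ and $z\in\{LF,HD\}$,
\[
\widehat\zeta^*_{z,p_r}-\zeta_p=O_p(n^{-1/2}),
\]
and in particular $\widehat\zeta^*_{z,p_r}\xrightarrow{P}\zeta_p$. Furthermore,
\[
\sqrt n\,\{Q_n(p)-\zeta_p\}\overset{\mathcal L}{\longrightarrow}
N\!\left(0,\frac{\sigma_p^2}{f(\zeta_p)^2}\right),
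\qquad
\sigma_p^2=\frac1k\sum_{s=1}^k p_s(1-p_s).
\]
\end{theorem}

\begin{proof}
We first prove the rate for any nonrandom weights $w_i\ge0$ such that
\begin{equation}\label{eq:W}
\sum_{i=1}^n w_i=1+O(n^{-1/2}),\qquad
\sum_{i=1}^n w_i\,(u_i-p)^2=O(n^{-1}).
\end{equation}
We then check \eqref{eq:W} for the two estimators and derive the normal limit.

\medskip
\noindent\emph{Step 1: the rate.}
Let
\[
D_i=|Y^*_{(i)}-\zeta_p|,\qquad M=\max_i D_i,\qquad
T(t)=\sum_{i=1}^n w_i\,\mathbf 1\{D_i>t\}.
\]
Since $F(\zeta_p)=p$ and $F'(\zeta_p)>0$, there are $c,\delta>0$ with $|F(\zeta_p\pm t)-p|\ge ct$ for $0<t\le\delta$. Fix such a $t$. If $D_i>t$, then by \eqref{eq:inv} either $\widehat F_n(\zeta_p+t)<u_i$ or $\widehat F_n(\zeta_p-t)\ge u_i$. Hence, at one of the two points $y=\zeta_p\pm t$,
\[
\bigl|\widehat F_n(y)-F(y)-(u_i-p)\bigr|\ge ct .
\]
By \eqref{eq:var}, at each of these points the left side has second moment at most $1/(4n)+(u_i-p)^2$. Chebyshev's inequality and \eqref{eq:W} give
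\begin{equation}\label{eq:key}
\E[T(t)]\le\frac{2}{c^2t^2}\sum_{i=1}^n w_i\Bigl\{\frac1{4n}+(u_i-p)^2\Bigr\}
\le\frac{C}{nt^2},\qquad 0<t\le\delta,
\end{equation}
with $C$ independent of $n$ and $t$. The function $T$ is nonincreasing and vanishes beyond $M$, so for $n\ge\delta^{-2}$,
\[
\sum_{i=1}^n w_iD_i=\int_0^\infty T(t)\,dt
\le n^{-1/2}\sum_{i=1}^n w_i+\int_{n^{-1/2}}^{\delta}T(t)\,dt+M\,T(\delta).
\]
The first term is $O(n^{-1/2})$. By \eqref{eq:key}, the second has expectation at most $Cn^{-1/2}$, and $T(\delta)=O_p(n^{-1})$. By \eqref{eq:mix},
\[
\E[M^2]\le\E\Bigl[\sum_{i=1}^n D_i^2\Bigr]=n\,\E[(Y-\zeta_p)^2],
\]
so (A4) gives $M=O_p(n^{1/2})$. All three terms are thus $O_p(n^{-1/2})$, and
\[
\Bigl|\sum_{i=1}^n w_iY^*_{(i)}-\zeta_p\Bigr|
\le\sum_{i=1}^n w_iD_i+|\zeta_p|\,\Bigl|\sum_{i=1}^n w_i-1\Bigr|=O_p(n^{-1/2}).
\]

\medskip
\noindent\emph{Step 2: the weights.}
The polynomial $g=g_r$ is an increasing bijection of $[0,1]$ with $g'(p)>0$. Its difference quotient at $p$ is therefore continuous and positive on $[0,1]$, so for some constant $K$,
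\begin{equation}\label{eq:g}
|u-p|\le K\,|g(u)-p_r|,\qquad 0\le u\le1.
\end{equation}

For HD, let $V\sim\text{Beta}(a_r,b_r)$, which has mean $p_r$, and let $U=g^{-1}(V)$. Then $w_i=\Pr(u_{i-1}<U\le u_i)$. These weights sum to one, and by \eqref{eq:g},
\[
\sum_{i=1}^n w_i(u_i-p)^2\le\E\bigl[(|U-p|+n^{-1})^2\bigr]
\le 2K^2\Var(V)+2n^{-2}=O(n^{-1}).
\]

For LF, we use the fact that a Riemann sum on the grid $u_i$ differs from the integral by at most $1/n$ times the total variation of the integrand. If $h$ is a polynomial with $h(0)=0$, then $\int_0^1h(g)g'=\int_0^1h$ and $\max_{[0,1]}|h|\le\int_0^1|h'|$. Hence
\begin{equation}\label{eq:riemann}
\Bigl|\frac1n\sum_{i=1}^n h(g(u_i))\,g'(u_i)-\int_0^1h\Bigr|
\le\frac1n\int_0^1\bigl|h'(g)(g')^2+h(g)g''\bigr|
\le\frac Ln\int_0^1|h'|,
\end{equation}
where $L=\max_{[0,1]}g'+\max_{[0,1]}|g''|$. Put $a=j_r-1$ and $b=m-j_r$, which are positive integers for large $m$. The Beta$(a,b)$ distribution has mean $\mu=p_r+O(n^{-1})$ and variance $\tau^2=\mu(1-\mu)/m$. Differentiating the LF density $J=\mathcal J_{a+1,b+1}$ gives $J'(v)=\tau^{-2}(\mu-v)\mathcal J_{a,b}(v)$, and so
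\[
\int_0^1|J'(v)|\,dv\le\tau^{-1}=O(n^{1/2}),\qquad
\int_0^1|v-\mu|\,|J'(v)|\,dv=1 .
\]
Taking $h=J$ in \eqref{eq:riemann} proves the first part of \eqref{eq:W}. Next take $h(v)=(v-\mu)^2J(v)$. Then $\int_0^1|h'|\le2+1$ by the product rule, and $\int_0^1h=O(n^{-1})$ because $J$ has mean $\mu+O(n^{-1})$ and variance $O(n^{-1})$. Thus \eqref{eq:riemann} yields
\[
\sum_{i=1}^n w_i\{g(u_i)-\mu\}^2=O(n^{-1}).
\]
Since $\mu=p_r+O(n^{-1})$, the second part of \eqref{eq:W} follows from \eqref{eq:g}.

\medskip
\noindent\emph{Step 3: the normal limit.}
Fix $x\in\mathbb R$, and put $y_n=\zeta_p+xn^{-1/2}$ and $Z_n=\sqrt n\,\{F(y_n)-\widehat F_n(y_n)\}$. By \eqref{eq:inv},
\begin{equation}\label{eq:clt}
\Pr\bigl[\sqrt n\,\{Q_n(p)-\zeta_p\}\le x\bigr]
=\Pr\bigl[Z_n\le\sqrt n\,\{F(y_n)-p\}\bigr].
\end{equation}
The variable $Z_n$ is a sum of independent centered terms bounded by $n^{-1/2}$. Since $F_{(s)}(y_n)\to p_s$, its variance tends to $\sigma_p^2>0$ by \eqref{eq:var}. The Lindeberg central limit theorem shows that $Z_n$ converges in law to $N(0,\sigma_p^2)$. As $\sqrt n\,\{F(y_n)-p\}\to xf(\zeta_p)$, the probability in \eqref{eq:clt} tends to $\Phi(xf(\zeta_p)/\sigma_p)$, where $\Phi$ is the standard normal CDF. This is the stated limit.
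\end{proof}

\begin{remark}
From (A1), the proof uses only that $F$ has a positive derivative at the single point $\zeta_p$. Also, $\widehat\zeta_{z,RSS}$ lies between the smallest and the largest of its $k$ components, so it too satisfies $\widehat\zeta_{z,RSS}-\zeta_p=O_p(n^{-1/2})$.
\end{remark}

\subsection{Imperfect ranking}

With ranking errors, the observations remain independent, but stratum $s$ has some other CDF $F_{[s]}$. The weights do not change. The same proof then gives Proposition~3 of \citet{jzm}.

\begin{proposition}
Let (A1)--(A4) hold, and let $k^{-1}\sum_{s=1}^kF_{[s]}=F$. Then the conclusions of Theorem~\ref{thm:main} hold with $\sigma_p^2$ replaced by
\[
\sigma^2_{p,[\cdot]}=\frac1k\sum_{s=1}^k q_s(1-q_s),\qquad q_s=F_{[s]}(\zeta_p),
\]
and $|\sigma^2_{p,[\cdot]}-\sigma_p^2|\le\max_s|F_{[s]}(\zeta_p)-F_{(s)}(\zeta_p)|$.
\end{proposition}

\begin{proof}
Relations \eqref{eq:mix}--\eqref{eq:inv} hold with $F_{[s]}$ in place of $F_{(s)}$, so Steps 1 and 2 apply as written. The increments of $F_{[s]}$ are at most $k$ times those of $F$. Hence $F_{[s]}(y_n)\to q_s$, and Step 3 applies when $\sigma^2_{p,[\cdot]}>0$. When $\sigma^2_{p,[\cdot]}=0$, we have $Z_n\xrightarrow{P}0$, and \eqref{eq:clt} with $x\ne0$ gives the degenerate limit at zero. The last inequality holds because $u(1-u)$ is $1$-Lipschitz on $[0,1]$.
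\end{proof}

\section{Discussion}
\label{sec4}

The root-$n$ rate of the pooled estimators rests on the single inequality \eqref{eq:key}. The sampling design enters Step 1 only through the unbiasedness of $\widehat F_n$ and a variance bound of order $1/n$, and the estimator enters only through \eqref{eq:W}. The argument therefore applies to any other design and any other nonnegative weights with these properties.

The conditions in \eqref{eq:W} allow a bias of order $n^{-1/2}$, so they do not by themselves determine a limit distribution for an L-estimator. The limit law of the LF and HD estimators is not part of Theorem~\ref{thm:main}. \citet{jzm} leave it open, and we have not addressed it here.

\end{document}
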